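# The exact effective number of observations under geometric beta-mixing of finite order, with application to Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for Tikhonov regularization with geometrically β-mixing observations have been obtained by replacing the sample size $m$ with an effective number of order $\sqrt m$. Their proof compares the past with one future observation at a time. We find the best possible exponents when the past is compared with $r$ future observations, and the resulting coefficient is at most $\mu e^{-\kappa k}$ at lag $k$.

For a bounded function, a deviation of fixed size has worst-case probability $\exp\{-(1+o(1))m_r\sqrt I\}$. If $r=1$, then $m_1=\sqrt{2\kappa m}$ and $I$ is a relative entropy, so the order $\sqrt m$ cannot be improved. If $r\ge2$ and $\ln(m/r)/\ln\ln m\to\infty$, then $m_r=\sqrt{\kappa\lfloor r/2\rfloor m\ln(m/r)}$ and $I$ is a separation distance.

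For bounded Lipschitz losses on totally bounded hypothesis spaces, we deduce the exact worst-case failure exponent of Tikhonov regularization at fixed accuracy. It is minimax optimal for $r=1$, while a median-of-means variant is strictly better for $r\ge2$. The lower bounds do not extend to the full β-mixing coefficient, for which faster rates are known.

## 1. Introduction

A common way to carry learning theory over to dependent samples is to prove an exponential inequality in which the sample size $m$ is replaced by a smaller "effective number of observations". For example, Yu (1994) compared a β-mixing sample with independent blocks. Modha and Masry (1996) split a strongly mixing sample into arithmetic progressions. Zou et al. (2011) used the same splitting when $\beta(k)\le\mu\alpha^k$. For a loss with values in $[0,M]$, they bounded the probability of a deviation $M\varepsilon$ by a constant multiple of

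$$\exp\{-m^{(\beta)}\varepsilon^2/2\},\qquad m^{(\beta)}\sim\sqrt{\kappa m/8},\quad\kappa=\ln(1/\alpha),$$

and derived generalization bounds for Tikhonov regularization.

Two kinds of improvement are known. The moment inequalities of Rio (2000) and Dedecker and Doukhan (2003) compare the past with a single future observation, and give an exponent of order $\varepsilon\sqrt m$. Merlevède et al. (2009, Corollary 12) compare the past with the whole future, and reach the order $m/\ln m$ for fixed $\varepsilon$.

In this paper we study the coefficients $\beta_r$ that compare the past with $r$ future observations. We have two reasons. First, the argument of Zou et al. uses only $\beta_1$, so lower bounds for $\beta_1$ show how far that argument can be improved. Second, these coefficients are hypotheses in their own right. Agarwal and Duchi (2013) work with $\beta_1$, and Dedecker and Prieur (2007) use coefficients involving finitely many future observations.

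For $r=1$ we show that the order $\sqrt m$ is correct, and we find the exact constant. A second future observation gains a factor of order $\sqrt{\ln m}$ in the exponent, and a third gains nothing more. The exact exponent is obtained for $r$ as large as $m^{1-\gamma}$, for any $\gamma>0$, and somewhat beyond. The order $\sqrt m$ for $r=1$ can also be seen from simple mixtures of piecewise constant sequences, and may be folklore. To our knowledge, the sharp constants, the upper and lower bounds for $r\ge2$, and their consequences for learning are new.

Section 2 contains the definitions. In Section 3 we prove the probability inequalities and construct sequences that attain them. Section 4 treats Tikhonov regularization and arbitrary learning algorithms, and Section 5 concludes.

## 2. Preliminaries

Let $Z$ be a compact metric space, and let $\{z_i\}_{i\in\mathbb Z}$ be a stationary sequence in $Z$ with marginal law $P_0$. Put $\mathcal F_t=\sigma(z_i:i\le t)$. The sample is $S=(z_1,\dots,z_m)$, and $\widehat P_m$ is its empirical measure. We write $\nu g=\int g\,d\nu$ and $\|\nu-\nu'\|=\sup_D|\nu(D)-\nu'(D)|$.

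**Definition 1.** The β-mixing coefficient of order $r$ is

$$\beta_r(k)=\sup_{k\le t_1<\dots<t_r}E\big\|\mathrm{Law}(z_{t_1},\dots,z_{t_r}\mid\mathcal F_0)-\mathrm{Law}(z_{t_1},\dots,z_{t_r})\big\|.$$

Thus, if $V$ is a function of at most $r$ of the variables $z_k,z_{k+1},\dots$, with values in an interval of length $c$, then

$$E\big|E[V\mid\mathcal F_0]-EV\big|\le c\,\beta_r(k).\tag{1}$$

**Assumption 1.** For fixed $\mu>0$ and $\alpha=e^{-\kappa}\in(0,1)$, we have $\beta_r(k)\le\mu\alpha^k$ for all $k\ge1$. Either $r=1$, or $r=r(m)\ge2$ satisfies

$$\ln(m/r)/\ln\ln m\to\infty.\tag{2}$$

We denote by $\mathcal C_r(P_0)$ the class of stationary sequences with marginal $P_0$ that satisfy this bound on $\beta_r$. Condition (2) holds for every fixed $r$, and we write $s=\lfloor r/2\rfloor$ throughout. Limits are taken as $m\to\infty$. All upper bounds are uniform over $\mathcal C_r(P_0)$.

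**Remark 1.** (i) The coefficients $\beta_r(k)$ increase with $r$ to the usual coefficient $\beta(k)$.

(ii) Suppose that $i_0<\dots<i_l$ have gaps at least $k$. Replacing the last variable by an independent one, and repeating, gives

$$\|\mathrm{Law}(z_{i_0},\dots,z_{i_l})-P_0^{\otimes(l+1)}\|\le l\beta_1(k).$$

This is the only consequence of mixing used by Zou et al. (2011), where it enters through their Lemma 1.

**Definition 2.** The effective numbers of observations are

$$m_1=\sqrt{2\kappa m},\qquad m_r=\sqrt{\kappa s\,m\ln(m/r)}\quad(r\ge2).$$

For a probability measure $\nu$ on $Z$, put

$$I_1(\nu)=\mathrm{KL}(\nu\,\|\,P_0),\qquad I_r(\nu)=\min\{\theta\in[0,1]:\nu\ge(1-\theta)P_0\}\quad(r\ge2).$$

The second quantity is the separation distance of Aldous and Diaconis (1987). If $P_0$ and $\nu$ are Bernoulli laws with means $p<q$, the two quantities become

$$d_1(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},\qquad d_r(q,p)=\frac{q-p}{1-p}\quad(r\ge2).$$

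Now let $\mathcal H$ be a hypothesis space, $\ell$ a loss, and $\Omega:\mathcal H\to[0,\infty)$ a penalty. Put $\mathcal E(f)=P_0\ell(f,\cdot)$, $\mathcal E_m(f)=\widehat P_m\ell(f,\cdot)$ and $\mathcal E^*=\inf_{\mathcal H}\mathcal E$. Tikhonov regularization returns

$$f_{S,\lambda}\in\arg\min_{f\in\mathcal H}\{\mathcal E_m(f)+\lambda\Omega(f)\}.$$

Minimizers are assumed to exist and to be chosen measurably.

**Assumption 2.** The space $\mathcal H$ has finite covering numbers in the uniform norm. The loss satisfies $0\le\ell\le M$ and $|\ell(f,z)-\ell(f',z)|\le L\|f-f'\|_\infty$. Finally, $\lambda=\lambda(m)\to0$.

## 3. Sharp probability inequalities

We begin with the upper bounds, which rest on three lemmas. The first uses the arithmetic progressions of Modha and Masry (1996). The new point is that their spacing increases each time the partial sum reaches a new level.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be adapted to a filtration $(\mathcal G_t)_{t\in\mathbb Z}$, with $Y_t\le B$ and $B\ge0$. Suppose that, for some $A,a>0$ and all $t$ and $k\ge1$,*

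$$E\big(E[e^{Y_t}\mid\mathcal G_{t-k}]-1\big)_+\le Ae^{-ak}.$$

*Put $\Sigma_t=Y_1+\dots+Y_t$ and $u(x)=P\{\max_{0\le t\le n}\Sigma_t\ge x\}$. Then for every integer $J\ge1$,*

$$u\Big(\tfrac12J^2(J+1)(aJ+2\ln J+B+1)\Big)\le(1+JnA)e^{-aJ^2}.\tag{3}$$

*In particular, if the parameters vary so that $(B+1)/a$ is bounded and $x/a\to\infty$, then*

$$u(x)\le(1+nA)\exp\{-(1-o(1))\sqrt{2ax}\}.\tag{4}$$

**Proof.** Fix $x\ge0$, $y>0$ and $k\ge1$. Put

$$V_t=\ln\max\{1,E[e^{Y_t}\mid\mathcal G_{t-k}]\}.$$

Then $EV_t\le Ae^{-ak}$, so $P\{\sum_tV_t>1\}\le nAe^{-ak}$.

Let $\tau$ be the first time at which $\Sigma_t\ge x$, so that $\Sigma_\tau\le x+B$. Condition on $\{\tau=t_0\}$, and split the indices $t\ge t_0+k$ into $k$ progressions of step $k$. Along each progression, the partial products of $e^{Y_t-V_t}$ form a nonnegative supermartingale starting from 1. By the maximal inequality for such supermartingales, they reach $e^y$ with probability at most $e^{-y}$.

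If none of the $k$ products reaches $e^y$, and $\sum_tV_t\le1$, then $\Sigma_t<x+kB+ky+1$ for all $t$. Hence

$$u\big(x+k(y+B+1)\big)\le ke^{-y}u(x)+nAe^{-ak}.$$

Take $y=aJ+2\ln J$, and apply this with $k=jJ$ for $j=1,\dots,J$. Each time $ke^{-y}\le e^{-aJ}$. With $x_0=0$ and $x_j=x_{j-1}+jJ(y+B+1)$, induction gives

$$u(x_j)\le(1+jnA)e^{-ajJ}.$$

The case $j=J$ is (3).

For (4), take the largest $J$ for which the threshold in (3) is at most $x$. That threshold is $(1+o(1))aJ^4/2$, so $aJ^2\sim\sqrt{2ax}$. Also $\ln J=o(aJ^2)$. ∎

The next lemma is a moment version of the halving argument in Merlevède et al. (2009, Lemma 10). Its constant does not depend on $r$.

**Lemma 2.** *There is $C=C(\mu,\alpha)$ such that, for every sequence in $\mathcal C_r(P_0)$, every measurable $g:Z\to[0,1]$, every $n\ge1$ and every even $j$ with $2\le j\le r$,*

$$\Big\|\sum_{t=1}^n(g(z_t)-P_0g)\Big\|_j\le C\sqrt{jn}\,\ln(2n).$$

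**Proof.** Let $\{z_t'\}$ be an independent copy of the sequence. Put $X_t=g(z_t)-g(z_t')$ and $T_n=X_1+\dots+X_n$. By Jensen's inequality it suffices to bound $\|T_n\|_j$. The sequence of pairs $(z_t,z_t')$ has coefficient of order $r$ at most $2\mu\alpha^k$.

Let $G$ be standard normal, so that $\sqrt{j/e}\le\|G\|_j\le\sqrt j$ for even $j$. Let $\sigma_n$ be the least number such that $\|T_n\|_j\le\sigma_n\sqrt n\,\|G\|_j$ for all even $2\le j\le r$. Then $\sigma_1\le1$.

Given $n$ and $j$, choose $1\le k\le C_1j\ln(2n)$ with $4\mu\alpha^k(2n)^j\le1$. Put $T'=X_{n+k+1}+\dots+X_{2n+k}$, so that $|T_{2n}-T_n-T'|\le2k$. Expand $(T_n+T')^j$ into $(2n)^j$ monomials and apply (1) to each. This gives

$$E(T_n+T')^j\le E(T_n+T'')^j+1,$$

where $T''$ is an independent copy of $T_n$. The odd moments of $T_n$ vanish, so the binomial formula gives $E(T_n+T'')^j\le E(\sigma_n\sqrt{2n}\,G)^j$. Therefore

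$$\|T_{2n}\|_j\le\sigma_n\sqrt{2n}\,\|G\|_j+2k+1.$$

If $j\le n/\ln^2(2n)$, then $2k+1\le C_2\sqrt{jn}$. Otherwise we use $\|T_{2n}\|_j\le2n\le2\sqrt{jn}\ln(2n)$. Thus

$$\sigma_{2n}\le\max\{\sigma_n+C_3,\ C_3\ln(2n)\}.$$

This proves the lemma when $n$ is a power of two. The general case follows from the binary expansion of $n$ and Minkowski's inequality. ∎

For $r\ge2$, put $b=\lceil\sqrt{mr}\rceil$. Divide the sample into $\lfloor m/b\rfloor$ consecutive *blocks* of length $b$, ignoring the remainder.

**Lemma 3.** *Let Assumption 1 hold with $r\ge2$. Fix $\eta,\theta\in(0,1)$, and let $g:Z\to[0,1]$ be measurable. Call a block bad if the average of $g$ over it differs from $P_0g$ by more than $\eta$. Then*

$$P\{\text{at least a fraction }\theta\text{ of the blocks are bad}\}\le\exp\{-(1-o(1))m_r\sqrt\theta\}.$$

**Proof.** Let $n=\lfloor m/b\rfloor$ and $\mathcal G_i=\mathcal F_{ib}$. Let $T_i$ be the centered sum of $g$ over block $i$, and $D_i$ the event that this block is bad. Lemma 2 and (2) give

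$$\frac{ET_i^{2s}}{(\eta b)^{2s}}\le e^{-\Lambda},\qquad\text{where }\ \Lambda=s\ln\frac{\eta^2b}{2C^2s\ln^2(2b)}\sim\frac s2\ln\frac mr.$$

The variable $T_i^{2s}$ is a sum of $b^{2s}$ monomials with values in $[-1,1]$, each involving at most $r$ observations. By (1) and the conditional Markov inequality,

$$E\big(P(D_i\mid\mathcal G_{i-k})-e^{-\Lambda}\big)_+\le2\mu\eta^{-2s}\alpha^{(k-1)b}.$$

Put $Y_i=\Lambda1_{D_i}-\ln2$. Then

$$E[e^{Y_i}\mid\mathcal G_{i-k}]-1\le\tfrac12e^\Lambda\big(P(D_i\mid\mathcal G_{i-k})-e^{-\Lambda}\big).$$

So Lemma 1 applies with $a=\kappa b$, $B=\Lambda$ and $A=\mu\eta^{-2s}e^{\Lambda+\kappa b}$. The event in the statement implies $\Sigma_n\ge x$, where $x=n(\theta\Lambda-\ln2)$. We have

$$\Lambda=o(b),\qquad x/a\asymp\ln(m/r)\to\infty,\qquad\ln(1+nA)=O(b)=o(m_r).$$

Since $\sqrt{2ax}\sim m_r\sqrt\theta$, inequality (4) completes the proof. ∎

**Theorem 1.** *Let Assumption 1 hold, and fix $0<p<q<1$. For every measurable $g:Z\to[0,1]$ with $P_0g\le p$,*

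$$P\{\widehat P_mg\ge q\}\le\exp\big\{-(1-o(1))\,m_r\sqrt{d_r(q,p)}\big\}.$$

*The $o(1)$ term does not depend on $g$ or $P_0$.*

**Proof.** Let $r=1$. Suppose that $h\le B$, with $B\ge0$, and that $P_0e^h\le1$. By (1), Lemma 1 applies to $Y_t=h(z_t)$ with $a=\kappa$ and $A=\mu e^B$. Hence, for fixed $\theta>0$,

$$P\{\widehat P_mh\ge\theta\}\le\exp\{-(1-o(1))m_1\sqrt\theta\}.\tag{5}$$

Take $h=\gamma g-\ln(1-p+pe^\gamma)$, where $e^\gamma=q(1-p)/(p(1-q))$. Convexity gives $P_0e^h\le1$, and $\widehat P_mg\ge q$ implies $\widehat P_mh\ge d_1(q,p)$.

Let $r\ge2$ and $0<\theta<d_r(q,p)$. Choose $\eta>0$ with $\theta+(1-\theta)(p+\eta)<q$. If less than a fraction $\theta$ of the blocks are bad, then for large $m$,

$$\widehat P_mg\le\theta+(1-\theta)(p+\eta)+b/m<q.$$

Apply Lemma 3 and let $\theta$ increase to $d_r(q,p)$. ∎

We turn to the examples. After a history of probability $e^{-c}$, Assumption 1 allows the next $c/\kappa$ observations to be predictable. A sequence can therefore deviate in stages of increasing length, paying the same price for each stage.

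Call a random vector *$r$-wise i.i.d.* if any $r$ or fewer of its coordinates are independent with law $P_0$.

**Definition 3.** A random word $(w_1,\dots,w_n)\in Z^n$ is *admissible* if it is $r$-wise i.i.d. and

$$E\big\|\mathrm{Law}(w_{t_1},\dots,w_{t_j}\mid w_1,\dots,w_t)-P_0^{\otimes j}\big\|\le\alpha^k$$

whenever $j\le r$, $k\ge1$ and $t+k\le t_1<\dots<t_j\le n$.

**Lemma 4.** *Consider countably many admissible words, indexed by $j\ge1$, with lengths $n_j$. Let $\omega_j>0$ satisfy $\sum_j\omega_j\le\min\{\mu,1/2\}$. There is a β-mixing, $r$-wise i.i.d. sequence in $\mathcal C_r(P_0)$ in which the law of any $n_j$ consecutive observations dominates $\omega_j/n_j$ times the law of word $j$.*

**Proof.** Add a word of type 0 consisting of one letter with law $P_0$, and give it weight $\omega_0=1-\sum_{j\ge1}\omega_j$.

Define a Markov chain on the pairs $(j,i)$ with $1\le i\le n_j$. It increases $i$ by one until the word ends, and then starts type $j'$ with probability proportional to $\omega_{j'}/n_{j'}$. The chain is irreducible and aperiodic, and has stationary probability $\omega_j/n_j$ at $(j,i)$. Run it in stationarity, and fill its successive intervals with independent words of the indicated types. The domination is immediate.

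Given the chain, any $r$ observations have law $P_0^{\otimes r}$. Among the observations after time 0, only those in the word containing time 0 can depend on the past. Admissibility therefore gives $\beta_r(k)\le(1-\omega_0)\alpha^k\le\mu\alpha^k$.

A stationary irreducible aperiodic chain on a countable space is β-mixing (Bradley, 2005, Theorem 3.2). The full coefficient $\beta(k)$ of our sequence is at most that of the chain plus the probability that 0 and $k$ lie in the same word. Both tend to zero. ∎

Given $n$ and $\Lambda>0$, divide $\{1,\dots,n\}$ into consecutive *stages* of lengths

$$K_i=1+\lfloor(i-1)\Lambda/\kappa\rfloor,\qquad i=1,\dots,N,$$

shortening the last stage if necessary. Since $(N-1)(N-2)\Lambda/(2\kappa)\le n$, we have

$$N\Lambda\le\sqrt{2\kappa n\Lambda}+2\Lambda,\qquad\max_iK_i\le1+N\Lambda/\kappa.\tag{6}$$

**Lemma 5.** *Generate a word stage by stage. Before each stage, declare it active or inactive, using only the earlier stages and independent randomization. Suppose that:*

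- *every stage after an inactive stage is inactive;*
- *given the preceding history, an inactive stage is i.i.d. with law $P_0$, and an active stage is $r$-wise i.i.d.;*
- *stage $i$ is active with probability at most $e^{-(i-1)\Lambda}$.*

*Then the word is admissible.*

**Proof.** Condition successively, starting from the last stage. This shows that the letters after stage $i$ are $r$-wise i.i.d. given the history through stage $i$. In particular, the whole word is $r$-wise i.i.d.

Let $t$ belong to stage $i$. If $k\ge K_i$, all indices from $t+k$ onward belong to later stages, so the expectation in Definition 3 is zero. If $k<K_i$, the letters after $t$ are conditionally i.i.d. unless stage $i$ is active. The expectation is then at most $e^{-(i-1)\Lambda}\le\alpha^{K_i-1}\le\alpha^k$. ∎

For $r\ge2$ we need an $r$-wise i.i.d. law that imitates a different marginal with sufficiently large probability. For fixed $r$, the order $K^{-\lfloor r/2\rfloor}$ is familiar as the largest probability that $K$ $r$-wise independent fair bits all equal one (Alon et al., 1986; Peled et al., 2011). We obtain the version we need by duality and hypercontractivity, a combination also used by O'Donnell and Zhao (2018).

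**Lemma 6.** *Let $\nu=(1+h)P_0$ be a probability measure with $|h|\le B$, where $B\ge1$. For $K\ge r\ge2$, there is an $r$-wise i.i.d. law on $Z^K$ that dominates $R^{-1}\nu^{\otimes K}$, where $R=(e^4B^3K/s)^s$.*

**Proof.** Consider the multilinear polynomial

$$\Phi(v)=\prod_{i=1}^K(1+Bv_i)+B^{2s+1}\prod_{i=1}^K(1-v_i).$$

Its coefficients of degree $j$ equal $B^j+(-1)^jB^{2s+1}$, and so vanish for $j=2s+1$. Let $F$ be its part of degree at most $2s$. Under the uniform measure on $\{-1,1\}^K$,

$$\|F\|_2\le2B^{2s+1}\Big(\sum_{j\le2s}\binom Kj\Big)^{1/2}\le2B^{2s+1}\Big(\frac{eK}{2s}\Big)^s.$$

Every polynomial $\varphi$ of degree at most $d$ on this cube satisfies $\|\varphi\|_2\le e^d\|\varphi\|_1$ (O'Donnell, 2014, Theorem 9.22). Hence, for $\varphi$ of degree at most $2s+1$,

$$|E[F\varphi]|\le e^{2s+1}\|F\|_2\|\varphi\|_1\le R\|\varphi\|_1.$$

By the Hahn–Banach theorem, there is a multilinear $\widetilde F$, bounded by $R$ on the cube, whose coefficients agree with those of $F$ through degree $2s+1$. By multilinearity, $|\widetilde F|\le R$ on $[-1,1]^K$ as well.

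Put $v_i=h(z_i)/B$, and define

$$\rho=1+R^{-1}\big(\Phi(v)-\widetilde F(v)\big).$$

Then $\rho\ge R^{-1}\prod_i(1+h(z_i))\ge0$. Every monomial in $\rho-1$ has degree greater than $2s+1\ge r$, and $P_0h=0$. Integrating out all but at most $r$ coordinates therefore leaves the constant 1. So $\rho\,P_0^{\otimes K}$ is the required law. ∎

**Proposition 1.** (i) *Let $r=1$ and $0<I_1(\nu)<\infty$. There are laws $Q_m$ on $Z^m$, depending only on $\nu$, $I_1(\nu)$ and $\kappa$, under which $\widehat P_m\to\nu$ weakly in probability. There are also admissible words $w$ of length $m$ such that, uniformly in measurable $D\subset Z^m$,*

$$P\{w\in D\}\ge\exp\big\{-(1+o(1))m_1\sqrt{I_1(\nu)}\big\}\,\big(Q_m(D)-o(1)\big).$$

(ii) *Let $r\ge2$ satisfy (2), and let $d\nu/dP_0$ be bounded. For large $m$ and every $1\le n\le m$, there is an admissible word of length $3m$ whose law dominates*

$$\exp\big\{-m_r(\sqrt{n/m}+o(1))\big\}\ P_0^{\otimes m}\otimes\nu^{\otimes n}\otimes P_0^{\otimes(2m-n)}.$$

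*The $o(1)$ term is uniform in $n$.*

**Proof.** (i) Take $n=m$ and $\Lambda=I_1(\nu)$. Let $\xi_1,\xi_2,\dots$ be i.i.d. with law $P_0$, and let $U$ be an independent uniform variable on $[0,1]$. Put

$$W_j=\sum_{i\le j}\Big(\ln\frac{d\nu}{dP_0}(\xi_i)-\Lambda\Big),\qquad W_0=0.$$

Declare stage $i$ active if $U\le\min_{j<i}e^{W_j}$, and in that case set all its letters equal to $\xi_i$. Fill inactive stages with fresh i.i.d. letters. Stage $i$ is active with probability at most $Ee^{W_{i-1}}=e^{-(i-1)\Lambda}$, so Lemma 5 applies.

Let $w^\xi$ be the word that equals $\xi_i$ throughout stage $i$, for every $i$. Let $Q_m$ be its law when the $\xi_i$ are i.i.d. with law $\nu$. With $W^*=\max_{j\le N}|W_j|$, a change of measure gives

$$P\{w\in D\}\ge E\Big[1_D(w^\xi)\min_{j\le N}e^{W_j}\Big]\ge e^{-N\Lambda}E_\nu\big[1_D(w^\xi)e^{-2W^*}\big].\tag{7}$$

Under $\nu$, the increments of $W_j$ are integrable and centered. The strong law gives $W^*=o(N)=o(\sqrt m)$ almost surely. Now (6) and (7) give the stated inequality.

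Under $Q_m$, for $|g|\le1$, the variable $\widehat P_mg$ has mean $\nu g$ and variance at most $\max_iK_i/m\to0$. This proves the convergence of $\widehat P_m$.

(ii) Apply Lemma 6 with $K=\lceil\sqrt{mr}\,\ln m\rceil$, and put $\Lambda=\ln R$. By (2), $\Lambda\sim(s/2)\ln(m/r)$. By (6), $\max_iK_i=O(\sqrt{mr\ln m})$, which is at most $K$ for large $m$.

The law in Lemma 6 is a mixture in which $\nu^{\otimes K}$ has weight $e^{-\Lambda}$. Call the choice of this component a success. Fill an active stage $i$ with the first $K_i$ coordinates of a fresh draw from the mixture. The first stage is active, and each later stage is active exactly when all earlier ones succeeded. Lemma 5 applies.

All stages succeed with probability $e^{-N\Lambda}$, and the word then has law $\nu^{\otimes n}$. By (6), $N\Lambda\le m_r(\sqrt{n/m}+o(1))$. Finally, add $m$ independent letters with law $P_0$ on the left, and $2m-n$ on the right. This preserves admissibility. ∎

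We can now state the analogue of Sanov's theorem for the class $\mathcal C_r(P_0)$.

**Theorem 2.** *Let $P_0$ have full support, and let $r$ be as in Assumption 1. Give the probability measures on $Z$ the weak topology.*

(i) *For every closed set $\Gamma$,*

$$\limsup_{m\to\infty}\frac1{m_r}\ln\sup_{\mathcal C_r(P_0)}P\{\widehat P_m\in\Gamma\}\le-\inf_\Gamma\sqrt{I_r}.$$

(ii) *For each value of $r$, there is a β-mixing, $r$-wise i.i.d. sequence in $\mathcal C_r(P_0)$, with law $P^{(r)}$, such that for every open set $\Gamma$,*

$$\liminf_{m\to\infty}\frac1{m_r}\ln P^{(r)}\{\widehat P_m\in\Gamma\}\ge-\inf_\Gamma\sqrt{I_r}.$$

*Thus, for fixed $r$, a single sequence satisfies a large deviation principle with speed $m_r$ and rate function $\sqrt{I_r}$.*

**Proof.** (i) We may assume that $\Gamma$ is nonempty and $\inf_\Gamma I_r>0$. Take $0<\theta<\inf_\Gamma I_r$ and $\nu\in\Gamma$.

For $r=1$, we use the formula $I_1(\nu)=\sup_{h\in C(Z)}\{\nu h-\ln P_0e^h\}$ (Dembo and Zeitouni, 1998, Lemma 6.2.13). It gives a continuous $h$ with $P_0e^h=1$ and $\nu h>\theta$. Inequality (5) applies to the neighborhood $\{\nu':\nu'h>\theta\}$.

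For $r\ge2$, the measure $\nu-(1-\theta)P_0$ is not nonnegative. So there is a continuous $g:Z\to[0,1]$ with $\nu(1-g)<(1-\theta)P_0(1-g)$. Put $p=P_0g$ and $q=p+\theta(1-p)$. Then $\nu g>q$, $0<p<q<1$ and $d_r(q,p)=\theta$. Theorem 1 applies to the neighborhood $\{\nu':\nu'g>q\}$.

In both cases the neighborhood has probability at most $\exp\{-(1-o(1))m_r\sqrt\theta\}$. Finitely many such neighborhoods cover the compact set $\Gamma$. Let $\theta$ increase to $\inf_\Gamma I_r$.

(ii) For $r=1$, choose measures $\nu_j$ such that the pairs $(\nu_j,I_1(\nu_j))$ form a countable dense subset of $\{(\nu,I_1(\nu)):0<I_1(\nu)<\infty\}$. Apply Lemma 4 to the words of Proposition 1(i) for all $j$ and $m$, with weights $c2^{-j}m^{-2}$ and $c$ small.

For fixed $j$, Lemma 4 loses only a power of $m$, which is $e^{o(m_1)}$. Hence the lower limit is at least $-\sqrt{I_1(\nu_j)}$ whenever $\nu_j\in\Gamma$. If $P_0\in\Gamma$, the ergodic theorem gives the lower limit 0. This proves the claim.

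For $r\ge2$, choose a countable weakly dense family of measures $\nu_j$ with bounded densities. It exists because $P_0$ has full support. Apply Lemma 4 to the words constructed in Proposition 1(ii), for all $(j,m,n)$ such that $K\ge\max\{r,K_1,\dots,K_N\}$, with weights $c2^{-j}m^{-3}$.

Let $\nu\in\Gamma$ and $\theta=I_r(\nu)$. Then $\nu=(1-\theta)P_0+\theta\nu'$ for some probability measure $\nu'$. Choose $j$ with $(1-\theta)P_0+\theta\nu_j\in\Gamma$, and put $n=\max\{1,\lfloor\theta m\rfloor\}$. The law of the sample dominates

$$\exp\{-m_r(\sqrt\theta+o(1))\}\ \nu_j^{\otimes n}\otimes P_0^{\otimes(m-n)}.$$

Under this product measure, $\widehat P_m\in\Gamma$ with probability tending to one. ∎

**Corollary 1.** *The exponent in Theorem 1 is attained, for all $0<p<q<1$, by sequences with values in $\{0,1\}$.*

**Proof.** Let $P_0$ be Bernoulli with mean $p$, and let $g(z)=z$. Apply Theorem 2(ii) to $\{\nu:\nu g>q\}$. ∎

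For $r=1$ the sharp constant can also be found for shrinking deviations.

**Corollary 2.** *Let $\varepsilon=\varepsilon(m)\to0$ with $\varepsilon\sqrt m/\ln m\to\infty$. The supremum of $P\{\widehat P_mg-P_0g\ge\varepsilon\}$, over all $Z$ and $P_0$, all sequences in $\mathcal C_1(P_0)$ and all measurable $g:Z\to[0,1]$, equals*

$$\exp\{-(2+o(1))\,\varepsilon\sqrt{\kappa m}\}.$$

**Proof.** Hoeffding's (1963) bound $P_0e^{\gamma(g-P_0g)}\le e^{\gamma^2/8}$ shows that $h=4\varepsilon(g-P_0g)-2\varepsilon^2$ satisfies $P_0e^h\le1$. The upper bound follows from (4) with $a=\kappa$ and $x=2m\varepsilon^2$.

For the lower bound, fix $\eta>0$. Let $P_0$ and $\nu$ be Bernoulli with means $1/2$ and $1/2+(1+\eta)\varepsilon$, and let $g(z)=z$. Use the word of Proposition 1(i), for which $\Lambda\sim2(1+\eta)^2\varepsilon^2$. By (6),

$$N\Lambda\le(2+o(1))(1+\eta)\varepsilon\sqrt{\kappa m}.$$

Under $\nu$, the increments of $W_j$ have variance $O(\Lambda)$. Kolmogorov's inequality therefore gives $W^*=o(\varepsilon\sqrt m)$ in probability. Under $Q_m$, the sample mean has variance $O(\varepsilon/\sqrt m)=o(\varepsilon^2)$, so it exceeds $1/2+\varepsilon$ with probability tending to one.

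Apply (7), and then Lemma 4 with this single word, which loses a factor $O(m)$. Finally let $\eta\to0$. ∎

**Remark 2.** Since $m_1\sim4m^{(\beta)}$, the effective number of Zou et al. (2011) has the right order under the hypothesis that their proof uses. Their dependence on $\varepsilon$ can be improved. In the range of Corollary 2, the exponent $m^{(\beta)}\varepsilon^2/2$ becomes $(4\sqrt2+o(1))m^{(\beta)}\varepsilon$, and this constant is optimal.

## 4. Exact error exponents

We now apply these results to learning. All lower bounds in this section use the following *two-point problem*.

Let $Z=\{-1,1\}$, let $\mathcal H$ consist of the constants $-1$ and $1$, and put $\ell(f,z)=M|f-z|/2$. The penalty is arbitrary. For $\varepsilon\in(0,1)$, let $P_+$ and $P_-$ be the laws on $Z$ with means $\varepsilon$ and $-\varepsilon$. Under either law, the wrong constant has excess risk exactly $M\varepsilon$.

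Put $J_r(\varepsilon)=d_r(1/2,(1-\varepsilon)/2)$, that is,

$$J_1(\varepsilon)=\frac12\ln\frac1{1-\varepsilon^2},\qquad J_r(\varepsilon)=\frac\varepsilon{1+\varepsilon}\quad(r\ge2).$$

**Theorem 3.** *Let Assumptions 1 and 2 hold. For a fixed learning problem and fixed $\varepsilon\in(0,1)$,*

$$\sup_{\mathcal C_r(P_0)}P\{\mathcal E(f_{S,\lambda})-\mathcal E^*\ge M\varepsilon\}\le\exp\big\{-(1+o(1))\,m_r\sqrt{J_r(\varepsilon)}\big\}.$$

*Equality holds for the two-point problem with $P_0=P_+$.*

**Proof.** Fix a small $\eta>0$. Choose $f_0\in\mathcal H$ with $\mathcal E(f_0)\le\mathcal E^*+M\eta$. Choose a finite set $\{f_j\}\subset\mathcal H$ such that each $\ell(f,\cdot)$ is uniformly within $M\eta$ of some $\ell(f_j,\cdot)$.

For large $m$ we have $\lambda\Omega(f_0)\le M\eta$, and hence $\mathcal E_m(f_{S,\lambda})\le\mathcal E_m(f_0)+M\eta$. If the excess risk is at least $M\varepsilon$, then some $f_j$ satisfies

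$$\mathcal E(f_j)-\mathcal E(f_0)\ge M(\varepsilon-2\eta),\qquad\mathcal E_m(f_j)-\mathcal E_m(f_0)\le2M\eta.$$

The function $g_j=(M+\ell(f_0,\cdot)-\ell(f_j,\cdot))/(2M)$ takes values in $[0,1]$, and

$$P_0g_j\le(1-\varepsilon)/2+\eta,\qquad\widehat P_mg_j\ge1/2-\eta.$$

Apply Theorem 1, take a union bound over $j$, and let $\eta\to0$.

In the two-point problem, for large $m$, the algorithm returns $-1$ whenever the proportion of observations equal to $-1$ is at least $1/2+\eta$. Corollary 1 gives the reverse inequality as $\eta\to0$. ∎

Tikhonov regularization ignores the order of the observations. The next theorem determines when this loses anything.

For $r\ge2$, let $\widetilde{\mathcal E}_m(f)$ be a median of the empirical risks of $f$ over the blocks of Lemma 3. Define

$$\widetilde f_{S,\lambda}\in\arg\min_{f\in\mathcal H}\{\widetilde{\mathcal E}_m(f)+\lambda\Omega(f)\}.$$

This is a penalized form of median-of-means minimization (see Lecué et al., 2020).

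**Theorem 4.** *Fix $\varepsilon\in(0,1)$, and let $r$ be as in Assumption 1. Put $J_1^*=J_1(\varepsilon)$, and $J_r^*=1/2$ for $r\ge2$.*

(i) *In the two-point problem, every algorithm $\mathcal A_m:Z^m\to\mathcal H$ satisfies*

$$\max_{P_0\in\{P_+,P_-\}}\ \sup_{\mathcal C_r(P_0)}P\{\mathcal E(\mathcal A_m(S))-\mathcal E^*\ge M\varepsilon\}\ge\exp\big\{-(1+o(1))m_r\sqrt{J_r^*}\big\}.$$

(ii) *If $r\ge2$, then for every fixed problem satisfying Assumption 2,*

$$\sup_{\mathcal C_r(P_0)}P\{\mathcal E(\widetilde f_{S,\lambda})-\mathcal E^*\ge M\varepsilon\}\le\exp\big\{-(1-o(1))m_r/\sqrt2\big\}.$$

**Proof.** (i) Let $r=1$, and let $\nu$ be uniform on $Z$. Its relative entropy with respect to either $P_+$ or $P_-$ is $J_1(\varepsilon)$. So Proposition 1(i) gives the same law $Q_m$ for both marginals.

Let $r\ge2$, and put $Q_m=P_+^{\otimes\lceil m/2\rceil}\otimes P_-^{\otimes\lfloor m/2\rfloor}$. For $P_0=P_-$, apply Proposition 1(ii) with $\nu=P_+$ and $n=\lceil m/2\rceil$, and read positions $m+1,\dots,2m$ of the word. For $P_0=P_+$, take $\nu=P_-$ and $n=\lfloor m/2\rfloor$, and read positions $n+1,\dots,n+m$.

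In both cases Lemma 4 provides, for each of the two marginals, a sequence such that, uniformly in $D$,

$$P\{S\in D\}\ge\exp\big\{-(1+o(1))m_r\sqrt{J_r^*}\big\}\,\big(Q_m(D)-o(1)\big).$$

One of the two outputs of $\mathcal A_m$ has $Q_m$-probability at least $1/2$. That output is wrong for one of the marginals, which proves (i).

(ii) Take $f_0$ and $\{f_j\}$ as in the proof of Theorem 3, with $\eta<\varepsilon/8$. Apply Lemma 3 with $\theta=1/2$ to each function $\ell(f_j,\cdot)/M$. Outside an event of the stated probability, fewer than half of the blocks are bad for each $j$.

It follows that $|\widetilde{\mathcal E}_m(f)-\mathcal E(f)|\le3M\eta$ for all $f\in\mathcal H$. Therefore, for large $m$,

$$\mathcal E(\widetilde f_{S,\lambda})\le\mathcal E(f_0)+6M\eta+\lambda\Omega(f_0)\le\mathcal E^*+8M\eta<\mathcal E^*+M\varepsilon.\qquad∎$$

**Remark 3.** For $r=1$, no algorithm with values in $\mathcal H$ has a better worst-case exponent than Tikhonov regularization. For $r\ge2$, its worst-case exponent is only $\sqrt{2\varepsilon/(1+\varepsilon)}$ times the optimal one. The reason is that an atypical stretch then has a cost that depends on its length, and not on how atypical it is. A short extreme stretch can move an average, while moving the median requires half of the sample.

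**Remark 4.** For a stationary Markov chain, $\beta_1(k)=\beta(k)$. A hidden Markov model with a geometrically β-mixing hidden chain is also geometrically β-mixing in the full sense. The faster bounds of Merlevède et al. (2009) apply to both. Our examples show that a proof of such bounds must use more than the estimate in Remark 1(ii), or any fixed $\beta_r$. Under Assumption 1 alone, an exponent of order $m^\gamma$ for fixed deviations, with $1/2<\gamma<1$, holds exactly when $r$ is at least of order $m^{2\gamma-1}/\ln m$.

## 5. Conclusions

We have determined the worst-case exponent of fixed deviations under geometric β-mixing of order $r$. For $r=1$, which is the hypothesis used in the proof of Zou et al. (2011), the i.i.d. exponent $mI$ becomes $\sqrt{2\kappa mI}$. For $r\ge2$ satisfying (2), the speed is $\sqrt{\kappa\lfloor r/2\rfloor m\ln(m/r)}$, and relative entropy is replaced by separation distance. Under Assumption 2, these results give the exact worst-case failure exponent of Tikhonov regularization, and show that it is optimal for $r=1$ and not for $r\ge2$.

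We have not treated shrinking deviations for $r\ge2$, or orders $r$ within a power of $\ln m$ of the sample size.
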